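\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calP}{\mathcal{P}([d])}
\newcommand{\calM}{\mathcal{M}_0}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\one}{\vec{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\iy}{\infty}
\newcommand{\pl}{\partial}
\newcommand{\Leb}{\operatorname{Leb}}

\title[Solvability of the Ergodic Master Equation]{A Sharp Solvability Criterion for the Finite-State Ergodic Master Equation}
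\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-state mean field games in which the transition rates range over a compact interval of positive numbers, the coupling is Lipschitz and Lasry--Lions monotone, and the control cost is continuous and strictly convex, with modulus of convexity at least of order $s^2\kappa(s)$. With three or more states, we prove that the ergodic master equation has a continuous weak solution for all such games if and only if $\int_0 ds/\kappa(s)<\iy$. Among games with a potential coupling or a strongly concave Hamiltonian, the criterion is $\int_0 ds/\sqrt{\kappa(s)}<\iy$. For costs of power type, the critical exponents are thus $3$ and $4$. When the integral converges, the solution is unique up to a constant and is the limit of the normalized discounted values. When it diverges, we construct a game with an affine coupling that has no bounded weak solution. We also find the worst-case orders of the time that an equilibrium spends away from the stationary distribution, and of the distance between the discounted and ergodic stationary equilibria.
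\end{abstract}

\maketitle

\noindent{\bf Keywords:} Mean field games, ergodic master equation, nonexistence, turnpike property.

\noindent{\bf AMS Classification:} 49N80, 91A16, 60J27.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper determines how much convexity of the control cost is needed to solve the {\it ergodic master equation} of a monotone mean field game (MFG) on $[d]:=\{1,\dots,d\}$:
\begin{align}\tag{ME}\label{ME}
\vr=H(x,\Delta_xU(\cdot,\eta))+\sum_{y,z\in[d]}\eta_yD^\eta_{yz}U(x,\eta)\gamma^*_z(y,\Delta_yU(\cdot,\eta))+F(x,\eta).
\end{align}
Here $x$ is the state of a player, $\eta$ is the distribution of the population, $\Delta_xp:=(p_y-p_x)_{y\in[d]}$, and $D^\eta_{yz}$ is the derivative in the direction $e_z-e_y$. A player picks jump rates $a$ in an interval $[\fra_l,\fra_u]\subset(0,\iy)$ and pays $f(x,a)+F(x,\eta)$ per unit of time. The Hamiltonian $H$ and the optimal rates $\gamma^*$ are derived from $f$. The unknowns are the long-run average cost $\vr$ and the function $U$, which records the cost accumulated in excess of this average.

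Cohen and Zell \cite{CZ} proved that \eqref{ME} has a classical solution under five assumptions. Their assumptions $(A_1)$--$(A_4)$ ask for rates in $[\fra_l,\fra_u]$, a unique minimizer $\gamma^*$, and a monotone $F$ of class $\mathcal C^{1,1}$. Their assumption $(A_5)$ asks that $H$ be locally strongly concave and of class $\mathcal C^{2,1}$. One might expect $(A_5)$ to matter only for the smoothness of $U$. Indeed, every strictly convex cost gives a unique equilibrium, and every player's chain mixes at a fixed exponential rate.

We show that existence itself is at stake, and we locate the exact threshold. Suppose that $f$ is uniformly convex of power type $q\ge2$, as $|a|^q$ is, and that $d\ge3$. Then \eqref{ME} has a continuous weak solution for all such $f$ and all Lipschitz monotone $F$ {\it if and only if $q<3$}. For potential games, or for strongly concave Hamiltonians, the condition is {\it $q<4$}. The counterexamples satisfy $(A_1)$--$(A_4)$ and their couplings are affine.

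\subsection{Background}
The monotonicity condition and the duality argument that exploits it are due to Lasry and Lions \cite{LL}. Exponential convergence of monotone MFGs to the stationary regime was obtained by Cardaliaguet, Lasry, Lions, and Porretta \cite{CLLP} for quadratic Hamiltonians on the torus. Cardaliaguet and Porretta \cite{CP} extended it to Hamiltonians whose Hessian is bounded and uniformly definite, and used it to construct a weak solution of the ergodic master equation. Exponential estimates are now also known under relaxed monotonicity \cite{CiP,CCDE}. Cardaliaguet, Maillet, and Yan \cite{CMY} solved the ergodic master equation with a common noise and a quadratic Hamiltonian.

For finitely many states, the stationary system was studied by Gomes, Mohr, and Souza \cite{GMS}. The closest work to ours is \cite{CZ}, whose solution of \eqref{ME} is used in \cite{CZ2} to build approximate Nash equilibria.

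In \cite{CP,CMY,CZ} the optimal control is a Lipschitz function of the gradient of the value, and the solution is built from exponential estimates. In our setting $\gamma^*$ is merely continuous, and exponential estimates are false in general. We do not know of an earlier existence theorem in this range. Nor do we know of an earlier example of nonexistence with a smooth monotone coupling and rates bounded away from zero.

\subsection{Outline of the Paper and the Main Results}
We describe the convexity of $f$ by a function $\kappa(s)$, a lower bound for its curvature at scale $s$. An index $n$ distinguishes general monotone games ($n=1$) from those with a potential coupling or a strongly concave Hamiltonian ($n=2$). For $d\ge3$, the slowest possible equilibria approach the stationary distribution like the solutions of
\[
\dot s=-s\,\kappa(s)^{1/n}.
\]
Proposition \ref{prop:MFG} makes this precise through matching upper and lower bounds on the time spent outside a small ball, the quantity that appears in classical turnpike theorems \cite{McK}. The solutions of this scalar equation are integrable exactly when $\int_0\kappa(s)^{-1/n}ds<\iy$. Our main result, Theorem \ref{thm:ME}, shows that this is the criterion for solving \eqref{ME}. It also shows that for two states no condition on $\kappa$ is needed.

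Proposition \ref{prop:stat} concerns the stationary equilibria with a small discount $r$. Their distance to the ergodic equilibrium is bounded by $Cr^{1/2}$ in \cite[Proposition 2.1]{CZ}. For costs of power type $q$ and $d\ge3$, the worst-case order is $r^{1/(q-1)}$. Under the assumptions of \cite{CZ}, the bound improves to $Cr$. We also show that the uniqueness of stationary equilibria for small $r$ can fail for every $q>2$.

The upper bounds come from applying duality on successive time intervals. Arguments of this kind are known to give exponential rates, see for instance \cite{CiP}. Here the lengths of the intervals grow as the scale decreases, and nothing is linearized. The counterexamples draw on two ideas from control theory. When a control becomes cheap, some closed-loop poles of a linear-quadratic regulator approach the zeros of the system \cite{KS}, so we choose data with a zero at the origin. We then express the whole equilibrium through one scalar function and its derivatives, as is done for flat systems \cite{FLMR}.

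\subsection{Organization of the Paper}
Section \ref{sec:model} contains the assumptions and the results. Section \ref{sec:lemmas} develops the estimates, and Section \ref{sec:examples} constructs the extremal games. Propositions \ref{prop:stat} and \ref{prop:MFG} and Theorem \ref{thm:ME} are proved in Sections \ref{sec:stat}, \ref{sec:MFG}, and \ref{sec:ME}, respectively.

\subsection{Notation and Basic Definitions}
Fix $d\ge2$ and $0<\fra_l<\fra_u<\iy$, and put $\delta:=d\fra_l$. We write $\calP$ for the simplex of probability vectors, $\one:=(1,\dots,1)$, and $\calM:=\{m\in\R^d:m\cdot\one=0\}$. For $p\in\R^d$, let
\[
|p|:=\sum_x|p_x|,\qquad \|p\|:=\max_xp_x-\min_xp_x.
\]
Thus $\|p\|\le|p|$, and $|m\cdot p|\le|m|\|p\|$ for $m\in\calM$. The admissible rate vectors at $x$ form the set
\[
\A_x:=\{a\in\calM:a_y\in[\fra_l,\fra_u]\text{ for all }y\ne x\}.
\]
Row $x$ of a matrix $Q$ is $Q_x$, and $F(\eta)$ is the vector $(F(x,\eta))_{x\in[d]}$. The positive constants $c$ and $C$ may depend on the game and on $\kappa$. They never depend on time, on the discount, or on the initial distribution.

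\section{The model and the main results}\label{sec:model}

\subsection{Description of the MFGs}
A representative player controls a jump process on $[d]$ by choosing a rate vector $a\in\A_x$ while in state $x$. Facing a flow of distributions $\mu(t)$, the player pays $f(x,a)+F(x,\mu(t))$ per unit of time. This cost is either discounted at a rate $r>0$ or averaged over time. In equilibrium, $\mu(t)$ is the law of the optimally controlled process. We work with the differential equations of the equilibrium, and refer to \cite[Section 2]{CZ} for the probabilistic formulation. Set
\[
H(x,p):=\min_{a\in\A_x}\{f(x,a)+a\cdot p\},
\]
and let $\gamma^*(x,p)$ be the minimizer. Neither changes when a multiple of $\one$ is added to $p$, so from now on we omit $\Delta_x$.

\subsection{Assumptions}
By a {\it game} we mean data satisfying the following three conditions.
\begin{itemize}
\item[$(H_1)$] The rates available in state $x$ are those in $\A_x$.
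\item[$(H_2)$] Each $f(x,\cdot)$ is continuous and strictly convex on $\A_x$.
\item[$(H_3)$] $F$ is Lipschitz, and $(F(\eta)-F(\tilde\eta))\cdot(\eta-\tilde\eta)\ge0$ for all $\eta,\tilde\eta\in\calP$.
\end{itemize}
Then $H(x,\cdot)$ is concave and continuously differentiable, with gradient $\gamma^*(x,\cdot)$.

A {\it modulus} is a continuous nondecreasing function $\kappa:(0,\iy)\to(0,1]$. We call $f$ {\it $\kappa$-convex} if there is $c_f>0$ such that, for all $x$ and all distinct $a,\tilde a\in\A_x$,
\begin{equation}\label{kconvex}
f(x,a)+f(x,\tilde a)-2f\Big(x,\frac{a+\tilde a}2\Big)\ge c_f|a-\tilde a|^2\kappa(|a-\tilde a|).
\end{equation}
{\it Power type} $q\ge2$ refers to the modulus $\kappa_q(s):=(s\wedge1)^{q-2}$.

Every game has a modulus. Indeed, let $\kappa_0(s)$ be the infimum, over $x$ and $|a-\tilde a|\ge s$, of the left side of \eqref{kconvex} divided by $|a-\tilde a|^2$. It is positive by compactness, and one can take $\kappa(s)=s^{-1}\int_0^s(\kappa_0\wedge1)$.

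For $a=\gamma^*(x,p)$ and $\tilde a=\gamma^*(x,\tilde p)$, define
\[
\calB(x,p,\tilde p):=H(x,p)+a\cdot(\tilde p-p)-H(x,\tilde p)=f(x,a)+a\cdot\tilde p-H(x,\tilde p).
\]
Comparing the minimizer $\tilde a$ with the midpoint of $a$ and $\tilde a$, we get from \eqref{kconvex} that
\begin{equation}\label{bregman}
\calB(x,p,\tilde p)\ge c_f|a-\tilde a|^2\kappa(|a-\tilde a|),
\end{equation}
where the right side is zero if $a=\tilde a$. We also consider two structural conditions.
\begin{itemize}
\item[$(S_1)$] {\it Potential coupling:} there is $\Phi\in\mathcal C^1(\calP)$ with $D^\eta_{yz}\Phi=F(z,\cdot)-F(y,\cdot)$ for all $y,z$.
\item[$(S_2)$] {\it Strongly concave Hamiltonian:} for each $R$ there is $c_R>0$ such that $\calB(x,p,\tilde p)\ge c_R\|p-\tilde p\|^2$ whenever $\|p\|,\|\tilde p\|\le R$.
\end{itemize}

\begin{definition}
The class $\calG_1(\kappa)$ consists of all games with a $\kappa$-convex cost. The class $\calG_2(\kappa)$ consists of the games in $\calG_1(\kappa)$ that satisfy $(S_1)$ or $(S_2)$. For $n\in\{1,2\}$, we set
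\[
\psi(s):=s\kappa(s),\qquad \omega_n(s):=\int_0^s\frac{d\sigma}{\kappa(\sigma)^{1/n}}\in(0,\iy],\qquad T_n(\eps):=\int_\eps^1\frac{d\sigma}{\sigma\kappa(\sigma)^{1/n}}.
\]
\end{definition}

For $d\ge3$, Section \ref{sec:examples} constructs a game $\Gamma_n(\kappa)\in\calG_n(\kappa)$ with an affine coupling. The game $\Gamma_2(\kappa)$ satisfies both $(S_1)$ and $(S_2)$.

\subsection{The MFG Systems}
For $r\ge0$ and $\eta\in\calP$, consider on $[0,\iy)$ the system
\begin{equation}\tag{MFG$_r$}\label{MFG}
\begin{cases}
-\dot u_x=-ru_x+H(x,u)+F(x,\mu),\qquad x\in[d],\\
\dot\mu=\sum_{x}\mu_x\gamma^*(x,u),\qquad \mu(0)=\eta.
\end{cases}
\end{equation}
A {\it solution} is a $\mathcal C^1$ pair $(u,\mu)$ with $\sup_t(\|u(t)\|+r|u(t)|)<\iy$. For $r>0$, a {\it stationary solution} $(\bar u^r,\bar\mu^r)$ is one that is constant in time. An {\it ergodic solution} is a triple $(\bar\vr,\bar u,\bar\mu)\in\R\times\calM\times\calP$ with
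\[
\bar\vr=H(x,\bar u)+F(x,\bar\mu)\quad\text{for all }x,\qquad \sum_x\bar\mu_x\gamma^*(x,\bar u)=0.
\]
Equivalently, $(\bar u-\bar\vr t\one,\bar\mu)$ solves \eqref{MFG} with $r=0$.

\begin{proposition}[Stationary Systems]\label{prop:stat}
Let $\kappa$ be a modulus.
\begin{enumerate}[(i)]
\item A game in $\calG_1(\kappa)$ has exactly one ergodic solution, and at least one stationary solution for each $r>0$. Every stationary solution satisfies
\[
|\bar\mu^r-\bar\mu|+\|\bar u^r-\bar u\|+|r\bar u^r-\bar\vr\one|\le C\psi^{-1}(r).
\]
\item If $d\ge3$, some game in $\calG_2(\kappa)$ has stationary solutions with $|\bar\mu^r-\bar\mu|\ge c\psi^{-1}(r)$ for all small $r>0$.
\item If $d\ge3$ and $\kappa(0+)=0$, then $\Gamma_1(\kappa)$ has at least three stationary solutions for every sufficiently small $r>0$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Time-Dependent MFG System]\label{prop:MFG}
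Let $\kappa$ be a modulus and $n\in\{1,2\}$.
\begin{enumerate}[(i)]
\item For every game, $r\ge0$, and $\eta\in\calP$, the system \eqref{MFG} has a solution. It is unique, except that a constant multiple of $\one$ may be added to $u$ when $r=0$. For $r=0$, $\mu(t)\to\bar\mu$ as $t\to\iy$.
\item For a game in $\calG_n(\kappa)$, $r=0$, and all $\eta\in\calP$ and $\eps\in(0,1)$,
\[
\Leb\{t\ge0:|\mu(t)-\bar\mu|>\eps\}\le CT_n(c\eps).
\]
\item If $d\ge3$, then for $\Gamma_n(\kappa)$ there is $\eta$ such that this measure is at least $cT_n(C\eps)$ for all small $\eps>0$.
\end{enumerate}
\end{proposition}

\subsection{The Master Equations}
For $r>0$, the discounted value is $U_r(x,\eta):=u_x(0)$, where $(u,\mu)$ solves \eqref{MFG}. Under the assumptions of \cite{CZ}, it is the classical solution of the discounted master equation. For \eqref{ME} we use a notion of solution along characteristics, modeled on \cite{CP}.

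\begin{definition}\label{def:weak}
A pair $(\vr,U)$, with $\vr\in\R$ and $U:[d]\times\calP\to\R$, is a {\it weak solution} of \eqref{ME} if for each $\eta$ there is a solution $(u,\mu)$ of \eqref{MFG} with $r=0$ such that
\[
U(x,\mu(t))=u_x(t)+\vr t,\qquad x\in[d],\ t\ge0.
\]
\end{definition}

A classical solution, meaning one of class $\mathcal C^1(\calP)$, is a weak solution. To see this, solve $\dot\mu=\sum_x\mu_x\gamma^*(x,U(\cdot,\mu))$ by Peano's theorem and apply the chain rule.

\begin{theorem}[Ergodic Master Equation]\label{thm:ME}
Let $\kappa$ be a modulus and $n\in\{1,2\}$.
\begin{enumerate}[(i)]
\item Suppose that $\omega_n(1)<\iy$. For every game in $\calG_n(\kappa)$, \eqref{ME} has a continuous weak solution $(\bar\vr,U_0)$, and $U_0$ is Lasry--Lions monotone. Every continuous weak solution has the form $(\bar\vr,U_0+\mathrm{const})$. As $r\to0$, uniformly on $[d]\times\calP$,
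\[
rU_r\to\bar\vr\qquad\text{and}\qquad U_r-U_r(1,\bar\mu)\to U_0-U_0(1,\bar\mu).
\]
\item Suppose that $\omega_n(1)=\iy$ and $d\ge3$. For the game $\Gamma_n(\kappa)$, \eqref{ME} has no bounded weak solution, whatever the value of $\vr$. Moreover, $\sup U_r-\inf U_r\to\iy$ as $r\to0$.
\item In the setting of (i), $U_0$ is Lipschitz if $\kappa(0+)>0$, and H\"older continuous if $\kappa=\kappa_q$. If $d\ge3$, then for $\Gamma_n(\kappa)$,
\[
\limsup_{\eta\to\bar\mu}\frac{|U_0(d,\eta)-U_0(d,\bar\mu)|}{\omega_n(|\eta-\bar\mu|)}>0.
\]
In particular, this game has no Lipschitz weak solution when $\kappa(0+)=0$.
\item If $d=2$, the conclusions of (i) hold for every game, and $U_0$ is Lipschitz.
\end{enumerate}
\end{theorem}

For $d\ge3$ and costs of power type $q>2$, the results are summarized below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & all monotone games & under $(S_1)$ or $(S_2)$\\\hline
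\eqref{ME} is always solvable if and only if & $q<3$ & $q<4$\\
worst-case time at distance $>\eps$ from $\bar\mu$ & $\eps^{-(q-2)}$ & $\eps^{-(q-2)/2}$\\
worst-case order of $|\bar\mu^r-\bar\mu|$ & $r^{1/(q-1)}$ & $r^{1/(q-1)}$
\end{tabular}
\end{center}
We do not determine the best H\"older exponent of $U_0$. By part (iii), it is at most $1-(q-2)/n$.

\begin{remark}
Besides \eqref{bregman} on bounded sets, our upper bounds use $(H_2)$ only through the fact that $H$ is concave and $\mathcal C^1$ with gradient $\gamma^*$. If $\gamma^*$ is locally Lipschitz, then \eqref{bregman} holds on bounded sets with $\kappa\equiv1$. Indeed,
\[
0\le\calB(x,p,\tilde p+e)\le\calB(x,p,\tilde p)+(a-\tilde a)\cdot e+C|e|^2
\]
for bounded $e$, and one takes $e=-c(a-\tilde a)$. Hence Proposition \ref{prop:stat}(i) gives the rate $Cr$ under the assumptions of \cite{CZ}.
\end{remark}

\subsection{Proofs Outline}
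The key estimate is Lemma \ref{lem:scales}. It bounds the time integral of the distance between two equilibria by $\omega_n$, uniformly in the discount. Its counterpart is Lemma \ref{lem:slow}, which exhibits an equilibrium for which this integral is at least of order $\omega_n$. The nonexistence result does not rely on Lemma \ref{lem:scales}.

\section{Preliminary Lemmas}\label{sec:lemmas}

The first lemma is Doeblin's contraction estimate; compare \cite[Lemmas 3.3 and 3.4]{CZ}.

\begin{lemma}\label{lem:doeblin}
Let $Q(t)$ be a continuous family of matrices with $Q_x(t)\in\A_x$ for all $x$, and let $t_0\le t\le T$. If $m$ takes values in $\calM$ and $\dot m=Q^\top m+B$, then
\begin{equation}\label{forward}
|m(t)|\le e^{-\delta(t-t_0)}|m(t_0)|+\int_{t_0}^te^{-\delta(t-\tau)}|B(\tau)|d\tau.
\end{equation}
If $-\dot v=-rv+Qv+A$, then
\begin{equation}\label{backward}
\|v(t)\|\le e^{-(\delta+r)(T-t)}\|v(T)\|+\int_t^Te^{-(\delta+r)(\tau-t)}\|A(\tau)\|d\tau.
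\end{equation}
\end{lemma}

\begin{proof}
Write $Q=Q'+\fra_l\one\,\one^\top-\delta I$. Then $Q'$ is a rate matrix, so its transition matrices are stochastic. They do not increase $|\cdot|$ when acting on measures, or $\|\cdot\|$ when acting on functions. The matrix $\one\,\one^\top$ annihilates $\calM$, and $\|\one\,\one^\top v\|=0$. Both bounds now follow by variation of constants.
\end{proof}

To apply \eqref{backward} to the value equation, we use the identity
\begin{equation}\label{mean}
H(x,p)-H(x,\tilde p)=Q_x\cdot(p-\tilde p),\qquad Q_x:=\int_0^1\gamma^*(x,\tilde p+\theta(p-\tilde p))d\theta\in\A_x.
\end{equation}

\begin{lemma}[Existence and bounds]\label{lem:bounds}
For every game, $r\ge0$, and $\eta$, the system \eqref{MFG} has a solution. There is $R>0$, depending only on the game, such that every solution satisfies $\|u\|\le R$ and $r|u|+|\dot u|+|\dot\mu|\le C$.
\end{lemma}

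\begin{proof}
Take $R>\delta^{-1}\max_\eta\|H(\cdot,0)+F(\eta)\|$. By \eqref{mean} with $\tilde p=0$ and \eqref{backward} with $T\to\iy$, we have $\|u\|\le R$. Hence $H+F$ is bounded along the solution, uniformly in $r$. For $r>0$ we have $u_x(t)=\int_t^\iy e^{-r(\tau-t)}(H+F)d\tau$. The other bounds follow.

For existence, fix $T$ and a continuous path $[0,T]\to\calP$. Insert the path in $F$ and solve the value equation with $u(T)=0$; this is possible because $H$ is Lipschitz. Then solve the linear equation for $\mu$. The resulting map on paths is continuous and has equi-Lipschitz values, so it has a fixed point by Schauder's theorem. The bounds above hold for this finite-horizon solution too. If $r=0$, subtract $u_1(0)\one$ from $u$. By the Arzel\`a--Ascoli theorem, a subsequence converges as $T\to\iy$ to a solution of \eqref{MFG}.
\end{proof}

Let $(u,\mu)$ and $(\tilde u,\tilde\mu)$ be two solutions with the same $r\ge0$ and any initial distributions. Put $m:=\mu-\tilde\mu$, $v:=u-\tilde u$, and
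\begin{equation}\label{XYE}
X:=e^{-rt/2}|m|,\qquad Y:=e^{-rt/2}\|v\|,\qquad E:=e^{-rt}m\cdot v,\qquad \calD:=-\dot E.
\end{equation}
With these weights, the discount drops out of the estimates.

\begin{lemma}[Duality]\label{lem:duality}
For a game in $\calG_1(\kappa)$, we have $\calD\ge0$, $X(t)+Y(t)\to0$ as $t\to\iy$, and
\begin{equation}\label{D0}
0\le E(t)=\int_t^\iy\calD(\tau)d\tau\le X(t)Y(t).
\end{equation}
For all $\theta>0$ and $0\le t_0\le t$,
\begin{align}
X(t)&\le e^{-\delta(t-t_0)}X(t_0)+\int_{t_0}^te^{-\delta(t-\tau)}\Big(\theta+\frac{\calD(\tau)}{c_f\psi(\theta)}\Big)d\tau,\label{D1}\\
Y(t)&\le C\int_t^\iy e^{-\delta(\tau-t)}X(\tau)d\tau.\label{D2}
\end{align}
For a game in $\calG_2(\kappa)$, we also have
\begin{equation}\label{D3}
Y(t)\le C\sqrt{\calD(t)}+C\int_t^\iy e^{-\delta(\tau-t)}\sqrt{\calD(\tau)}\,d\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $a^x:=\gamma^*(x,u)$ and $\tilde a^x:=\gamma^*(x,\tilde u)$. The equations give
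\begin{align*}
\dot m\cdot v&=\sum_x(\mu_xa^x-\tilde\mu_x\tilde a^x)\cdot v,\\
m\cdot(rv-\dot v)&=\sum_xm_x\big(H(x,u)-H(x,\tilde u)\big)+m\cdot(F(\mu)-F(\tilde\mu)).
\end{align*}
Subtracting the first identity from the second, we obtain
\begin{equation}\label{Dformula}
e^{rt}\calD=m\cdot(F(\mu)-F(\tilde\mu))+\sum_x\mu_x\calB(x,u,\tilde u)+\sum_x\tilde\mu_x\calB(x,\tilde u,u).
\end{equation}
All three terms are nonnegative.

For $s,\theta>0$,
\[
e^{-rt/2}s\le\theta+e^{-rt}s^2\kappa(s)/\psi(\theta),
\]
because $e^{-rt/2}s>\theta$ implies $e^{-rt/2}s\kappa(s)\ge\psi(\theta)$. Together with \eqref{bregman} and \eqref{Dformula}, this gives
\[
e^{-rt/2}\sum_x\mu_x|a^x-\tilde a^x|\le\theta+\frac{\calD}{c_f\psi(\theta)}.
\]
Since $\dot m=\sum_xm_x\tilde a^x+\sum_x\mu_x(a^x-\tilde a^x)$, the bound \eqref{D1} follows from \eqref{forward}. Next, \eqref{mean} and \eqref{backward} yield
\begin{equation}\label{YF}
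Y(t)\le\int_t^\iy e^{-\delta(\tau-t)}e^{-r\tau/2}\|F(\mu(\tau))-F(\tilde\mu(\tau))\|d\tau,
\end{equation}
which implies \eqref{D2}.

The function $E$ is bounded and nonincreasing, so $\calD$ is integrable. By \eqref{D1}, $\limsup_{t\to\iy}X(t)\le\theta/\delta$ for every $\theta>0$. Thus $X$, $Y$, and $E$ tend to zero, which proves \eqref{D0}.

Under $(S_2)$, \eqref{Dformula} gives $\calD\ge c_RY^2$, and so \eqref{D3} holds. Under $(S_1)$, we use the Baillon--Haddad inequality \cite{BH} in the form
\[
\|F(\mu)-F(\tilde\mu)\|^2\le Cm\cdot(F(\mu)-F(\tilde\mu)).
\]
To check it on the simplex, note that $\nabla\Phi$ is the projection of $F$ on $\calM$, so that $\Phi$ is convex with a Lipschitz gradient. For interior points, mollification gives $\nabla\Phi(\mu)-\nabla\Phi(\tilde\mu)=Mm$ with $M$ symmetric and $0\le M\le CI$. Hence $Mm\cdot Mm\le Cm\cdot Mm$. The inequality extends to the boundary by continuity. Now \eqref{D3} follows from \eqref{Dformula} and \eqref{YF}.
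\end{proof}

\begin{corollary}\label{cor:flow}
The following statements hold for every game.
\begin{enumerate}[(i)]
\item The solution of \eqref{MFG} is unique, up to adding a constant multiple of $\one$ to $u$ when $r=0$.
\item There is a stationary solution for each $r>0$, and there is exactly one ergodic solution.
\item Fix $\eta$, let $(u^r,\mu^r)$ solve \eqref{MFG} for $r>0$, and let $(u,\mu)$ solve it for $r=0$. Suppose that $rU_r(1,\eta)\to\vr$ along a sequence $r\to0$. Along this sequence, for all $t$ and $x$,
\begin{equation}\label{limit}
\mu^r(t)\to\mu(t),\qquad U_r(x,\mu^r(t))-U_r(1,\eta)\to u_x(t)-u_1(0)+\vr t.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Every game has a modulus, so Lemma \ref{lem:duality} applies. By \eqref{D0} and \eqref{D1},
\begin{equation}\label{cont}
\sup_tX(t)\le|m(0)|+\frac\theta\delta+\frac{2R|m(0)|}{c_f\psi(\theta)},\qquad\theta>0.
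\end{equation}
If $m(0)=0$, then $X\equiv0$, and $Y\equiv0$ by \eqref{D2}. So $v$ is a multiple of $\one$ and $\dot v=rv$. When $r>0$, boundedness forces $v=0$.

(ii) By (i) and \eqref{cont}, the maps $\eta\mapsto\mu(t)$ are continuous and form a semigroup. Brouwer's theorem gives a fixed point of the map at time $2^{-N}$. A limit point of these fixed points, as $N\to\iy$, is fixed at all dyadic times, and hence at all times. For the solution starting there, apply (i) to the time shifts of $u$. This shows that $u$ is constant if $r>0$, and that $\dot u$ is a constant multiple of $\one$ if $r=0$. Two ergodic solutions coincide because $X+Y\to0$.

(iii) By Lemma \ref{lem:bounds}, the pairs $(u^r-u^r_1(0)\one,\mu^r)$ are equi-Lipschitz and locally bounded. In particular, $ru^r\to\vr\one$ locally uniformly. If $(w,\hat\mu)$ is a limit point, then $(w-\vr t\one,\hat\mu)$ solves \eqref{MFG} with $r=0$, and $w_1(0)=0$. By (i), $\hat\mu=\mu$ and $w-\vr t\one=u-u_1(0)\one$. Finally, $u^r_x(t)=U_r(x,\mu^r(t))$, again by (i).
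\end{proof}

For the next lemma, fix $n\in\{1,2\}$ and write
\[
k:=\kappa^{1/n},\qquad j:=\kappa/k,\qquad \Lambda(s):=s^2j(s).
\]
Thus $j=1$ if $n=1$, and $j=k=\sqrt\kappa$ if $n=2$. The function $\Lambda$ is an increasing bijection of $(0,\iy)$, and $\Lambda(2s)\ge4\Lambda(s)$. We set $\Lambda(0):=0$.

\begin{lemma}[Decay across scales]\label{lem:scales}
Consider a game in $\calG_n(\kappa)$ and two solutions as in \eqref{XYE}. Let $s_0>0$ satisfy $X(0)\le s_0$ and $E(0)\le\Lambda(s_0)$. Then, with constants independent of $s_0$,
\begin{align}
\int_0^\iy X(t)dt&\le C\omega_n(s_0),\label{L1}\\
\Leb\{t:X(t)>\eps\}&\le C\int_{c\eps}^{s_0}\frac{ds}{sk(s)},\qquad0<\eps\le s_0.\label{measure}
\end{align}
\end{lemma}

\begin{proof}
Let $K\ge1$ be a constant to be chosen. Say that a time $t$ has {\it level} $s$ if $X(t)\le Ks$ and $E(t)\le K^2\Lambda(s)$.

{\bf Passing to the next level.} Suppose that $t_0$ has level $s'$, and define $s$ by $\Lambda(s)=\Lambda(s')/4$, so that $s<s'\le2s$. We claim that some time $t_1$ has level $s$ and satisfies
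\begin{equation}\label{step}
1\le t_1-t_0\le\frac C{k(s)},\qquad\int_{t_0}^{t_1}X\,dt\le\frac{Cs}{k(s)}.
\end{equation}
Given $K$, choose $0<\beta\le1\wedge(\delta/2)$ so small that
\[
2K\beta+4K^2\beta/c_f\le1\qquad\text{and}\qquad4K^2\beta\le1.
\]
Put $\rho:=\beta k(s)$, and define the average $\langle g\rangle:=\rho\int_{t_0}^\iy e^{-\rho(t-t_0)}g(t)dt$. By \eqref{D0},
\begin{equation}\label{avgD}
\langle\calD\rangle\le\rho E(t_0)\le4K^2\beta s^2\kappa(s).
\end{equation}
Average \eqref{D1} with $\theta=s$ and use Fubini's theorem:
\[
\langle X\rangle\le\frac1\delta\Big(\rho X(t_0)+s+\frac{\langle\calD\rangle}{c_f\psi(s)}\Big)\le\frac s\delta\Big(2K\beta+1+\frac{4K^2\beta}{c_f}\Big)\le\frac{2s}\delta.
\]
For $g\ge0$, the average of $t\mapsto\int_t^\iy e^{-\delta(\tau-t)}g(\tau)d\tau$ is at most $\langle g\rangle/(\delta-\rho)\le2\langle g\rangle/\delta$. If $n=1$, then \eqref{D2} gives $\langle Y\rangle\le Cs$. If $n=2$, then \eqref{D3}, Jensen's inequality, and \eqref{avgD} give $\langle Y\rangle\le C\langle\calD\rangle^{1/2}\le Cs\sqrt{\kappa(s)}$. In both cases,
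\[
\langle X+Y/j(s)\rangle\le C_1s,
\]
where $C_1\ge1$ {\it does not depend on $K$}. We now fix $K:=5C_1$, and with it $\beta$.

The interval $[t_0+1/\rho,t_0+2/\rho]$ has weight $e^{-1}-e^{-2}>1/5$ in the average. So it contains a time $t_1$ with $X(t_1)+Y(t_1)/j(s)\le Ks$. By \eqref{D0}, $E(t_1)\le K^2s^2j(s)$, so $t_1$ has level $s$. Finally, $\int_{t_0}^{t_1}X\,dt\le e^2\rho^{-1}\langle X\rangle$. This proves \eqref{step}.

{\bf Summing over the levels.} Define $s_i\downarrow0$ by $\Lambda(s_i)=4^{-i}\Lambda(s_0)$. Starting from $t_0=0$, the claim produces times $t_i\to\iy$ of levels $s_i$. For each $\sigma>0$,
\begin{equation}\label{block}
\sum_{i:\ \sigma<s_i\le2\sigma}\frac1{k(s_i)}\le\frac6{k(\sigma)}.
\end{equation}
Indeed, if $n=1$, the sum has at most one term. If $n=2$ and $i^*$ is the largest index in the sum, then every index in it satisfies
\[
k(s_i)=4^{i^*-i}(s_{i^*}/s_i)^2k(s_{i^*})\ge4^{i^*-i-1}k(\sigma).
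\]
Apply \eqref{block} with $\sigma_l:=2^{-l}s_0$. Since $k$ is nondecreasing,
\[
\int_0^\iy X\,dt\le C\sum_{i\ge1}\frac{s_i}{k(s_i)}\le C\sum_{l\ge1}\frac{\sigma_l}{k(\sigma_l)}\le C\sum_{l\ge1}\int_{\sigma_l/2}^{\sigma_l}\frac{ds}{k(s)}\le C\omega_n(s_0).
\]

To prove \eqref{measure}, put $c_0:=(2K+2/\delta)^{-1}$, and let $i$ be the first index with $s_i\le c_0\eps$. Then $i\ge1$ and $s_i>c_0\eps/2$. Apply \eqref{D1} from time $t_i$ with $\theta=s_i$. It gives $X\le\eps/2+Z$ on $[t_i,\iy)$, where $Z\ge0$ and
\[
\int_{t_i}^\iy Z\,dt\le\frac{E(t_i)}{\delta c_f\psi(s_i)}\le\frac{Cs_i}{k(s_i)}.
\]
By Markov's inequality, \eqref{step}, and \eqref{block},
\[
\Leb\{X>\eps\}\le t_i+\frac C{k(s_i)}\le C\sum_{l\ge1:\ \sigma_l>c_0\eps/4}\frac1{k(\sigma_l)}\le C\int_{c_0\eps/8}^{s_0}\frac{ds}{sk(s)}.\qedhere
\]
\end{proof}

\section{Preliminary Results: Two Exactly Solvable Games}\label{sec:examples}

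In this section $d\ge3$, $\kappa$ is a modulus, $n\in\{1,2\}$, and $k=\kappa^{1/n}$. We first define $\Gamma_n(\kappa)$ in terms of an even, strictly convex, $\mathcal C^1$ function $\phi$ with $\phi(0)=0$. We then choose $\phi$.

\subsection{The Data}
Let $b:=(\fra_u-\fra_l)/5$, $\fra:=\fra_l+2b$, $\lambda:=d\fra$, and $\nu:=\lambda+b$. Let $Q$ be the rate matrix with $Q_{12}=\fra+b$ and all other off-diagonal entries equal to $\fra$. Its invariant distribution $\bar\mu$ has positive entries.

Fix a continuous convex function $\zeta\ge0$ on $[\fra_l,\fra_u]$ that is smooth in the interior, vanishes on $[\fra-b,\fra+2b]$, and satisfies $|\zeta'|\to\iy$ at both endpoints. Its only role is to ensure $(S_2)$ when $n=2$. The control cost is
\begin{equation}\label{cost}
f(x,a):=\ell(a-Q_x)+\sum_{y\ne x}\zeta(a_y),\qquad\ell(\xi):=\phi(\xi_1)+(2-n)|\xi_2|+\frac12\sum_{i=2}^{d-1}\xi_i^2.
\end{equation}
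In this section $m$ stands for $\eta-\bar\mu$. The coupling is $F(x,\eta):=G_x(m)+g(m)$, where $G_x:=0$ for $x\ge3$ and, with $\chi:=bm_1-\lambda m_2$,
\begin{equation}\label{coupling}
(G_1,G_2,g):=\begin{cases}(-m_2,\ m_1,\ 0),&n=1,\\ (b\chi,\ -\lambda\chi,\ m_1),&n=2.\end{cases}
\end{equation}
Both couplings are affine. They are monotone, since for $m\in\calM$ the quantity $m\cdot(G(m)+g(m)\one)$ equals $0$ if $n=1$ and $\chi^2$ if $n=2$. The first coupling is antisymmetric, like the payoff of rock--paper--scissors. The second satisfies $(S_1)$ with $\Phi=\chi^2/2$.

Given $u\in\R^d$, put $w_i:=u_i-u_d$. Let $h(w)$ be the minimum of $\ell(\xi)+\sum_{i<d}\xi_iw_i$ over $\xi\in\calM$. Suppose that it is attained at a point $\xi$ with $|\xi|\le b$. Then $\zeta$ vanishes at the off-diagonal entries of $Q_x+\xi$, so that for every $x$,
\[
\gamma^*(x,u)=Q_x+\xi,\qquad H(x,u)=(Qu)_x+h(w),\qquad|h(w)|\le|\xi||w|.
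\]
The point of \eqref{cost} is that $\xi$ and $h$ do not depend on $x$. The forward equation becomes $\dot\mu=Q^\top\mu+\xi$, and $h$ cancels from the equations for $w$.

Take $m_i=w_i=\xi_i=0$ for $3\le i<d$, and write $\pl:=d/dt$. Provided that
\begin{equation}\label{small}
|\xi|\le b,\qquad|w_2|\le1,\qquad\bar\mu+m\in\calP,
\end{equation}
the equations of \eqref{MFG} for $\mu=\bar\mu+m$ reduce to the linear system
\begin{equation}\label{linear}
\begin{aligned}
(\nu+\pl)m_1&=\xi_1,&\qquad(r+\nu-\pl)w_1&=bw_2+G_1,\\
(\lambda+\pl)m_2&=bm_1+\xi_2,&(r+\lambda-\pl)w_2&=G_2,\qquad\xi_2=-(n-1)w_2,
\end{aligned}
\end{equation}
together with
\begin{align}
\phi'(\xi_1)&=-w_1,\label{optimal}\\
(r-\pl)u_d&=\fra(w_1+w_2)+h(w)+g.\label{ud}
\end{align}
In particular, $(0,0,\bar\mu)$ is the ergodic solution.

\subsection{Solving the Linear Equations}
Let $r=0$. For any smooth function $z(t)$, put $J:=(\nu-\pl)z$ and
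\begin{equation}\label{ansatz}
\begin{gathered}
m_1=(n\lambda^2-\pl^2)J,\qquad m_2=b(n\lambda-\pl)J,\qquad\xi_1=(n\lambda^2-\pl^2)(\nu^2-\pl^2)z,\\
(w_1,w_2)=\begin{cases}\big(2b\dot z,\ (\lambda+\pl)J\big),&n=1,\\ \big(-b^2\ddot z,\ -b\lambda\dot J\big),&n=2.\end{cases}
\end{gathered}
\end{equation}
These functions solve \eqref{linear}. The equation $(\nu+\pl)m_1=\xi_1$ is immediate. For $n=1$, we have $(\lambda+\pl)m_2=bm_1$ and $(\lambda-\pl)w_2=m_1$, while
\[
bw_2-m_2=2b\dot J=(\nu-\pl)w_1.
\]
For $n=2$, we have $\chi=b(\lambda-\pl)\dot J$. Therefore $\dot m_2=\chi-w_2$ and $(\lambda-\pl)w_2=-\lambda\chi$, while
\[
bw_2+b\chi=-b^2\ddot J=(\nu-\pl)w_1.
\]

It remains to satisfy \eqref{optimal}, which says that $\phi'(\xi_1)$ is a positive multiple of $(-\pl)^nz$. When $z$ varies slowly, $\xi_1$ is close to $A_0z$, where $A_0:=n\lambda^2\nu^2$. So $z$ should follow a first-order equation if $n=1$ and a second-order equation if $n=2$. This is the source of the two critical exponents. To obtain an exact solution, we prescribe $z$ and read off $\phi$.

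\subsection{Choosing the Cost}
Fix $L\ge\max\{2,32A_0d\}$ and a smooth probability density $\varpi$ supported in $[0,\log2]$. Set
\[
\hat\kappa(s):=\int\kappa(Lse^\tau)\varpi(\tau)d\tau,\qquad s>0.
\]
This function is smooth and nondecreasing, and $\kappa(Ls)\le\hat\kappa(s)\le\kappa(2Ls)$. As a function of $\log s$, it is a mollification of a bounded function. Hence $s^i\hat\kappa^{(i)}(s)$ is bounded for each $i$. Define
\[
V(s):=\begin{cases}s\hat\kappa(s),&n=1,\\ \big(2\int_0^s\sigma\hat\kappa(\sigma)d\sigma\big)^{1/2},&n=2,\end{cases}\qquad W:=\frac{V^2}2.
\]
In both cases,
\begin{equation}\label{VW}
0<V(s)\le sk(2Ls)\le s,\qquad|W^{(i)}(s)|\le Cs^{2-i}\quad(0\le i\le4).
\end{equation}
For $\beta\in(0,1]$ and $z_0>0$, let $z$ solve
\begin{equation}\label{zode}
\dot z=-\beta V(z),\qquad z(0)=z_0.
\end{equation}
By \eqref{VW}, $z$ stays positive and decreases to zero. Differentiating gives
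\begin{equation}\label{zder}
(-\pl)^nz=\beta^nz\hat\kappa(z),\qquad\ddot z=\beta^2W'(z),\qquad\pl^4z=\beta^4(2WW'''+W'W'')(z).
\end{equation}
Also, $|\pl^iz|\le C\beta z$ for $1\le i\le4$, with $C$ independent of $\beta$ and $z_0$. By \eqref{ansatz} and \eqref{zder}, $\xi_1=P(z)$, where
\[
P(s):=A_0s-(n\lambda^2+\nu^2)\beta^2W'(s)+\beta^4(2WW'''+W'W'')(s).
\]
From \eqref{VW}, $P(0+)=0$ and $|P'-A_0|\le C\beta^2$ on $(0,\iy)$. From \eqref{coupling} and \eqref{ansatz},
\begin{equation}\label{leading}
m_1=(n\lambda^2\nu+O(\beta))z,\qquad\fra(w_1+w_2)+g=\begin{cases}(\fra\lambda\nu+O(\beta))z,&n=1,\\(2\lambda^2\nu+O(\beta))z,&n=2.\end{cases}
\end{equation}
Fix $\beta$ so small that $A_0/2\le P'\le2A_0$ and each error in \eqref{leading} is at most half of the leading term. Then $P$ is a diffeomorphism of $(0,\iy)$. Define the even function $\phi$ by $\phi(0)=0$ and
\begin{equation}\label{phi}
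\phi'(P(s)):=b_ns\hat\kappa(s)\quad(s>0),\qquad b_1:=2b\beta,\quad b_2:=b^2\beta^2.
\end{equation}
This completes the definition of $\Gamma_n(\kappa)$. The game does not depend on $z_0$.

\begin{lemma}\label{lem:class}
The game $\Gamma_n(\kappa)$ belongs to $\calG_n(\kappa)$, and $\Gamma_2(\kappa)$ satisfies both $(S_1)$ and $(S_2)$.
\end{lemma}

\begin{proof}
We have $\hat\kappa\le(s\hat\kappa)'\le C$. By \eqref{phi}, $\phi'$ is continuous and
\[
c\,\kappa\Big(\frac{L|\tau|}{2A_0}\Big)\le\phi''(\tau)\le C,\qquad\tau\ne0.
\]
All terms in \eqref{cost} are therefore convex, so it suffices to get \eqref{kconvex} from one of them. Let $\xi,\tilde\xi\in\calM$ and $\sigma:=|\xi-\tilde\xi|>0$. Some $i<d$ satisfies $l:=|\xi_i-\tilde\xi_i|\ge\sigma/(2d)$. If $i\ge2$, the quadratic term contributes $l^2/4\ge c\sigma^2\kappa(\sigma)$. If $i=1$, let $\tau^*$ be the midpoint of $\xi_1$ and $\tilde\xi_1$. Then
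\[
\phi(\xi_1)+\phi(\tilde\xi_1)-2\phi(\tau^*)=\int\Big(\frac l2-|\tau-\tau^*|\Big)_+\phi''(\tau)d\tau.
\]
The set where $|\tau-\tau^*|\le l/4$ and $|\tau|\ge l/8$ has measure at least $l/4$. So the integral is at least $cl^2\kappa(Ll/(16A_0))\ge c\sigma^2\kappa(\sigma)$, by the choice of $L$. Thus $f$ is $\kappa$-convex.

It remains to check $(S_2)$ for $n=2$. Here $\nabla\ell$ is Lipschitz. Since $|\zeta'|\to\iy$ at the endpoints, $a=\gamma^*(x,p)$ lies in the relative interior of $\A_x$. By continuity, for $\|p\|\le R$ it stays in a compact subset of this interior, near which $f(x,\cdot)$ is $\mathcal C^{1,1}$. For small $e\in\calM$, the first-order condition at $a$ gives
\[
H(x,\tilde p)\le f(x,a+e)+(a+e)\cdot\tilde p\le f(x,a)+a\cdot\tilde p+e\cdot(\tilde p-p)+C_R|e|^2.
\]
Let $\tilde p-p$ be smallest at $y$ and largest at $y'$, and take $e=c\|\tilde p-p\|(e_y-e_{y'})$ with $c$ small, depending on $R$. This yields $(S_2)$.
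\end{proof}

\begin{lemma}[A slow equilibrium]\label{lem:slow}
For small $z_0>0$, the game $\Gamma_n(\kappa)$ has a solution $(u,\mu)$ of \eqref{MFG} with $r=0$ such that, for $z$ as in \eqref{zode} and all $t\ge0$,
\begin{equation}\label{slow}
cz(t)\le|\mu(t)-\bar\mu|\le Cz(t),\qquad cz(t)\le-\dot u_d(t)\le Cz(t).
\end{equation}
Moreover,
\begin{equation}\label{zint}
\int_t^\iy z(\tau)d\tau\ge c\,\omega_n(z(t)).
\end{equation}
\end{lemma}

\begin{proof}
Define $m$, $w$, and $\xi$ by \eqref{ansatz}, with $\xi_2=-(n-1)w_2$. Define $u_d$ by integrating \eqref{ud} from $u_d(0)=0$. We have checked \eqref{linear}. Equation \eqref{optimal} follows from $\xi_1=P(z)$, the first identity in \eqref{zder}, and \eqref{phi}.

Since $|m|+|w|+|\xi|\le Cz$, the conditions \eqref{small} hold for small $z_0$, and $\|u\|$ is bounded. So we have a solution. The bounds \eqref{slow} follow from \eqref{leading}, \eqref{ud}, and $|h(w)|\le Cz^2$, after reducing $z_0$. Finally, by \eqref{VW} and \eqref{zode},
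\[
\int_t^\iy z\,d\tau=\frac1\beta\int_0^{z(t)}\frac{s\,ds}{V(s)}\ge\frac1\beta\int_0^{z(t)}\frac{ds}{k(2Ls)}\ge\frac{\omega_n(z(t))}{2L\beta}.\qedhere
\]
\end{proof}

\begin{remark}
At the critical exponent $q=n+2$, the construction is elementary. Near zero, $V(s)$ is a multiple of $s^2$, and $P$ is an odd polynomial of degree five. Hence $\phi(\tau)\sim c|\tau|^{n+2}$ as $\tau\to0$. The distance $|\mu(t)-\bar\mu|$ is of order $1/t$, and the accumulated excess cost grows like $\log t$. For $n=2$, $\phi$ is analytic near zero, so $f(x,\cdot)$ is $\mathcal C^\iy$ in the interior of $\A_x$. For $n=1$, the cost has a kink along $\xi_2=0$, which makes $(S_2)$ fail. By Theorem \ref{thm:ME}(i), any counterexample of power type $q<4$ must violate both $(S_1)$ and $(S_2)$.
\end{remark}

\section{Proof of Proposition \ref{prop:stat}}\label{sec:stat}

Note that $r\le\psi^{-1}(r)$, and that $\psi^{-1}(Mr)\le M\psi^{-1}(r)$ for $M\ge1$.

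\subsection{Proof of (i)}
The existence and uniqueness assertions are Corollary \ref{cor:flow}(ii). Put $m:=\bar\mu^r-\bar\mu$ and $v:=\bar u^r-\bar u$. The computation that gave \eqref{Dformula} now gives
\[
m\cdot(F(\bar\mu^r)-F(\bar\mu))+\sum_x\bar\mu^r_x\calB(x,\bar u^r,\bar u)+\sum_x\bar\mu_x\calB(x,\bar u,\bar u^r)=m\cdot(r\bar u^r-\bar\vr\one)\le rR|m|.
\]
Repeat the proof of \eqref{D1} for the constant function $m$, without the exponential weights, and let $t\to\iy$. We get
\[
\delta|m|\le\theta+\frac{rR|m|}{c_f\psi(\theta)},\qquad\theta>0.
\]
If $m\ne0$, the choice $\theta=\delta|m|/2$ gives $\psi(\delta|m|/2)\le Cr$. Hence $|m|\le C\psi^{-1}(r)$.

By \eqref{mean}, there is a matrix $Q$ with rows $Q_x\in\A_x$ such that
\[
r\bar u^r-\bar\vr\one=Qv+F(\bar\mu^r)-F(\bar\mu).
\]
Applying \eqref{backward} with zero discount to the constant function $v$, we get $\delta\|v\|\le C|m|+rR$. The same identity then gives $|r\bar u^r-\bar\vr\one|\le C(\|v\|+|m|)$. This proves (i).

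\subsection{Proof of (ii)}
Keep the cost of $\Gamma_1(\kappa)$, and replace \eqref{coupling} by the constants $(G_1,G_2,g)=(-b/2,\lambda/2,0)$. A constant coupling satisfies $(S_1)$, so this game is in $\calG_2(\kappa)$. The constant solution of \eqref{linear} and \eqref{optimal} has
\[
w_2=\frac\lambda{2(r+\lambda)},\qquad\xi_2=0,\qquad\phi'(\xi_1)=\frac{br}{2(r+\lambda)(r+\nu)},\qquad m_1=\frac{\xi_1}\nu,\qquad m_2=\frac{bm_1}\lambda.
\]
For small $r\ge0$ it satisfies \eqref{small}. When $r=0$ we get $m=0$, so $\bar\mu$ is still the ergodic distribution. When $r>0$, \eqref{ud} determines a constant $u_d$, and we get a stationary solution. By \eqref{phi}, $\phi'(\tau)\le\psi(C\tau)$ for $\tau>0$. Thus $\psi(C\xi_1)\ge cr$ for small $r$, which gives $m_1\ge c\psi^{-1}(r)$.

\subsection{Proof of (iii)}
For $\Gamma_1(\kappa)$, the constant solutions of \eqref{linear} are
\[
m_1=\frac{\xi_1}\nu,\qquad m_2=\frac{bm_1}\lambda,\qquad w_2=\frac{m_1}{r+\lambda},\qquad w_1=-\frac{brm_1}{\lambda(r+\lambda)(r+\nu)}.
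\]
So \eqref{optimal} reads
\[
\phi'(\xi_1)=\frac{br}{\lambda\nu(r+\lambda)(r+\nu)}\,\xi_1.
\]
The function $\phi'(\tau)/\tau$ is positive and continuous on $(0,\iy)$. It tends to zero at the origin because $\kappa(0+)=0$. Fix $\tau_0>0$ such that \eqref{small} holds whenever $|\xi_1|\le\tau_0$. For every small $r>0$, the intermediate value theorem gives a root in $(0,\tau_0)$. Its negative and zero are roots as well. Together with \eqref{ud}, these roots give three distinct stationary solutions.\qed

\section{Proof of Proposition \ref{prop:MFG}}\label{sec:MFG}

\subsection{Proof of (i)}
Existence is Lemma \ref{lem:bounds}, and uniqueness is Corollary \ref{cor:flow}(i). For convergence, apply Lemma \ref{lem:duality} with $r=0$ and $(\tilde u,\tilde\mu)=(\bar u-\bar\vr t\one,\bar\mu)$.

\subsection{Proof of (ii)}
For the same pair of solutions, $X(0)\le2$ and $E(0)\le4R$. Fix $s_0\ge2$ with $\Lambda(s_0)\ge4R$, and apply \eqref{measure}, where we may assume that $c\le1/2$. The integral over $[1,s_0]$ is a constant. It can be absorbed because $T_n(c\eps)\ge\log2$.

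\subsection{Proof of (iii)}
Take the solution of Lemma \ref{lem:slow}. By \eqref{slow}, there is $C_2$ such that $|\mu(t)-\bar\mu|>\eps$ as long as $z(t)>C_2\eps$. For small $\eps$, this lasts for a time
\[
\frac1\beta\int_{C_2\eps}^{z_0}\frac{ds}{V(s)}\ge\frac1\beta\int_{2LC_2\eps}^{2Lz_0}\frac{ds}{sk(s)}\ge cT_n(2LC_2\eps).
\]
The last step uses that $T_n(\eps)\to\iy$ as $\eps\to0$.\qed

\section{Proof of Theorem \ref{thm:ME}}\label{sec:ME}

\subsection{Proof of (i)}\label{sec:proof_i}
For two solutions as in \eqref{XYE}, the value equations give $|\dot v-rv|\le C(\|v\|+|m|)$. By \eqref{D2},
\begin{equation}\label{variation}
\int_0^\iy\Big|\frac d{dt}(e^{-rt}v)\Big|dt\le C\int_0^\iy(X+Y)dt\le C\int_0^\iy X\,dt.
\end{equation}
The right side is finite by \eqref{L1}.

{\bf Construction.} Let $(u,\mu)$ solve \eqref{MFG} with $r=0$, and compare it with the ergodic solution. By \eqref{variation}, $u(t)+\bar\vr t\one-\bar u$ converges as $t\to\iy$. The limit is a multiple of $\one$ because $Y\to0$. We call $u$ {\it normalized} if this limit is zero, and define $U_0(\cdot,\eta):=u(0)$ for the normalized solution.

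For each $\tau\ge0$, the function $u(\tau+\cdot)+\bar\vr\tau\one$ is the normalized solution starting at $\mu(\tau)$. Therefore $U_0(\cdot,\mu(\tau))=u(\tau)+\bar\vr\tau\one$, so $(\bar\vr,U_0)$ is a weak solution. The monotonicity of $U_0$ is the inequality $E(0)\ge0$.

{\bf Continuity, uniformly in the discount.} Let $r\ge0$, and take the solutions starting at $\eta\ne\tilde\eta$, normalized if $r=0$. Then $e^{-rt}v(t)\to0$. Put $\eps:=|\eta-\tilde\eta|$. Since $E(0)\le\eps\|v(0)\|$, \eqref{variation} and \eqref{L1} give
\begin{equation}\label{modulus}
|U_r(\cdot,\eta)-U_r(\cdot,\tilde\eta)|=|v(0)|\le C\omega_n\big(\eps\vee\Lambda^{-1}(\eps\|v(0)\|)\big)\le C\omega_n\big(\eps\vee\Lambda^{-1}(2R\eps)\big).
\end{equation}
The right side tends to zero with $\eps$. So the family $(U_r)_{r\ge0}$ is equicontinuous.

{\bf Uniqueness.} Let $(\vr,U)$ be a continuous weak solution. Definition \ref{def:weak} at $\eta=\bar\mu$ and Corollary \ref{cor:flow}(i) show that $\vr=\bar\vr$ and that $U(\cdot,\bar\mu)-U_0(\cdot,\bar\mu)$ is a multiple of $\one$. For any $\eta$, they also show that $(U-U_0)(\cdot,\mu(t))$ does not depend on $t$. Since $\mu(t)\to\bar\mu$, the function $U-U_0$ is constant.

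{\bf Vanishing discount.} By \eqref{modulus} and Lemma \ref{lem:bounds}, the functions $U_r-U_r(1,\bar\mu)$ are equicontinuous and uniformly bounded, and $rU_r(1,\bar\mu)$ is bounded. Hence every sequence $r\to0$ has a subsequence along which $U_r-U_r(1,\bar\mu)\to U$ and $rU_r\to\vr$ uniformly, for some continuous $U$ and some constant $\vr$. By \eqref{limit},
\[
U(x,\mu(t))=u_x(t)-u_1(0)+U(1,\eta)+\vr t.
\]
So $(\vr,U)$ is a weak solution with $U(1,\bar\mu)=0$. By uniqueness, $\vr=\bar\vr$ and $U=U_0-U_0(1,\bar\mu)$. Thus the whole family converges.

\subsection{Proof of (ii)}
Let $(u,\mu)$ be the solution of Lemma \ref{lem:slow}, and put $\eta:=\mu(0)$. By \eqref{slow}, $\dot u_d(t)\to0$, so $u_d(t)=o(t)$. By \eqref{slow}, \eqref{zint}, and $\omega_n\equiv\iy$, we have $u_d(t)\to-\iy$. Consequently,
\begin{equation}\label{unbounded}
\sup_{t\ge0}|u_d(t)+\vr t|=\iy\qquad\text{for every }\vr\in\R.
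\end{equation}
If $(\vr,U)$ is a weak solution, Corollary \ref{cor:flow}(i) gives $U(d,\mu(t))=u_d(t)+\vr t+\mathrm{const}$. By \eqref{unbounded}, $U$ is unbounded.

Now suppose that $\sup U_r-\inf U_r\le M$ along a sequence $r\to0$. By Lemma \ref{lem:bounds}, we may assume that $rU_r(1,\eta)$ converges to some $\vr$. Then \eqref{limit} gives $|u_d(t)-u_1(0)+\vr t|\le M$ for all $t$, which contradicts \eqref{unbounded}.

\subsection{Proof of (iii)}
If $\kappa=\kappa_q$ with $q<n+2$, then $\omega_n$ and $\Lambda^{-1}$ are multiples of positive powers near zero. So \eqref{modulus} is a H\"older estimate. If $\kappa(0+)>0$, the first inequality in \eqref{modulus} gives $|v(0)|\le C(\eps+\sqrt{\eps|v(0)|})$, and hence $|v(0)|\le C\eps$.

For $\Gamma_n(\kappa)$ we have $\bar\vr=0$. Along the solution of Lemma \ref{lem:slow},
\[
U_0(d,\mu(t))-U_0(d,\bar\mu)=-\int_t^\iy\dot u_d\,d\tau\ge c\,\omega_n(z(t))\ge c\,\omega_n(|\mu(t)-\bar\mu|).
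\]
The last step uses \eqref{slow} and the concavity of $\omega_n$. If $\kappa(0+)=0$, then $\omega_n(s)/s\to\iy$ as $s\to0$, so $U_0$ is not Lipschitz. By the uniqueness in (i), no weak solution is Lipschitz.

\subsection{Proof of (iv)}
Let $d=2$, and use the notation of the proof of Lemma \ref{lem:duality}. By \eqref{D0}, $m_1(v_1-v_2)=m\cdot v\ge0$. The concavity of $H$ gives
\[
(a^x-\tilde a^x)_1(v_1-v_2)=(a^x-\tilde a^x)\cdot v\le0,
\]
and $a^x=\tilde a^x$ whenever $v_1=v_2$. It follows that $m_1(a^x-\tilde a^x)_1\le0$ for $x=1,2$. Therefore
\[
m_1\dot m_1=-(\tilde a^1_2+\tilde a^2_1)m_1^2+\sum_x\mu_xm_1(a^x-\tilde a^x)_1\le-\delta m_1^2.
\]
Thus $\int_0^\iy X\,dt\le|m(0)|/\delta$ for every $r\ge0$. The argument of Section \ref{sec:proof_i} applies with this bound in place of \eqref{L1}, and \eqref{modulus} becomes a Lipschitz estimate.\qed

\begin{thebibliography}{99}

\bibitem{BH}
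J.-B. Baillon and G.~Haddad.
\newblock Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones.
\newblock {\em Israel J. Math.}, 26:137--150, 1977.

\bibitem{CLLP}
P.~Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A.~Porretta.
\newblock Long time average of mean field games with a nonlocal coupling.
\newblock {\em SIAM J. Control Optim.}, 51(5):3558--3591, 2013.

\bibitem{CMY}
P.~Cardaliaguet, R.~Maillet, and W.~Yan.
\newblock On the long-time behavior of mean field game systems with a common noise.
\newblock arXiv:2509.17443, 2025.

\bibitem{CP}
P.~Cardaliaguet and A.~Porretta.
\newblock Long time behavior of the master equation in mean field game theory.
\newblock {\em Anal. PDE}, 12(6):1397--1453, 2019.

\bibitem{CCDE}
A.~Cecchin, G.~Conforti, A.~Durmus, and K.~Eichinger.
\newblock The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions.
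\newblock arXiv:2409.09193, 2024.

\bibitem{CiP}
M.~Cirant and A.~Porretta.
\newblock Long time behaviour and turnpike solutions in mildly non-monotone mean field games.
\newblock arXiv:2101.09965, 2021.

\bibitem{CZ}
A.~Cohen and E.~Zell.
\newblock Analysis of the finite-state ergodic master equation.
\newblock arXiv:2204.05373, 2022.

\bibitem{CZ2}
A.~Cohen and E.~Zell.
\newblock Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games.
\newblock arXiv:2404.11695, 2024.

\bibitem{FLMR}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon.
\newblock Flatness and defect of non-linear systems: introductory theory and examples.
\newblock {\em Internat. J. Control}, 61(6):1327--1361, 1995.

\bibitem{GMS}
D.~A. Gomes, J.~Mohr, and R.~R. Souza.
\newblock Continuous time finite state mean field games.
\newblock {\em Appl. Math. Optim.}, 68(1):99--143, 2013.

\bibitem{KS}
H.~Kwakernaak and R.~Sivan.
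\newblock {\em Linear Optimal Control Systems}.
\newblock Wiley-Interscience, New York, 1972.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
\newblock Mean field games.
\newblock {\em Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem{McK}
L.~W. McKenzie.
\newblock Turnpike theory.
\newblock {\em Econometrica}, 44(5):841--865, 1976.

\end{thebibliography}

\end{document}
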